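# The Price of Decomposable Scoring Functions: Covering Rule Sets with Little Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive Logic Programming (ILP) systems such as FastLAS optimise scoring functions that are sums of scores of single rules. The number of requests that a policy permits is not such a sum, because rules overlap. This paper studies how much of the resulting loss is unavoidable, for propositional rules over Boolean attributes with all requests counted equally. We prove that for every $\eta>0$ there is a constant $C$ such that, for large $s$, any $s$ rules can be covered by $s^C$ rules whose volumes add up to at most $s^\eta$ times the volume of the original union. The constant must be at least exponential in $1/\eta$; ours is doubly exponential in a polynomial of $1/\eta$. It follows that a simple decomposable scoring function comes within a factor $s^\eta$ of the least permissive $s$-rule policy, using polynomially many rules. The same construction gives, for every fixed $\eta$, a deterministic polynomial-time $s^\eta$-approximation to the number of satisfying assignments of an $s$-term DNF formula.

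## Introduction

An ILP system searches for rules that explain a set of examples, and needs a criterion for choosing between the many rule sets that do so. FastLAS (Law et al. 2020) lets the user supply this criterion as a *scoring function*. Its optimality guarantee requires the function to be *decomposable*: apart from penalties for uncovered examples, the score of a hypothesis must be a sum over its rules.

The motivating application of FastLAS is access control, where a learned policy should explain a log while permitting little else. The universal $F_1$ measure of Cotrini, Weghorn, and Basin (2018) expresses this by counting the requests in a fixed universe that the policy permits. That count is the size of a union, so it is not decomposable. Law et al. replaced it with a hand-designed sum over rules, and left better choices and non-decomposable functions to future work. A sum counts a request once for each rule that permits it, so for $s$ rules the immediate bound on its error is a factor of $s$.

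In this paper, we show that almost all of this factor can be removed by changing the rules. We consider propositional rules over $n$ Boolean attributes, with all $2^n$ requests counted equally. For every $\eta>0$ and all large $s$, any $s$ rules can be covered by $s^C$ rules for which the sum overstates the original union by at most $s^\eta$ (Theorem 1). The constant $C$ depends on $\eta$ alone, and not on the number of attributes or the lengths of the rules. Conversely, no fixed $C$ achieves a factor $s^{o(1)}$ (Theorem 4). Our constants are far too large for practical use, so these are results about what decomposable scoring functions can achieve in principle.

The covering theorem has three consequences in the same setting. Firstly, it gives a guarantee for a scoring function that FastLAS already supports (Theorem 2). Secondly, the new rules come from an explicit set of polynomial size, so a linear program can bound the number of requests that a policy permits. This is a deterministic polynomial-time $s^\eta$-approximation for DNF counting (Theorem 3). Thirdly, there are explicit sets of polynomial size that contain a satisfying assignment of every $s$-clause CNF formula that rejects at most a fraction $s^{-\eta}$ of assignments (Corollary 1). We know of no earlier polynomial bound for either of the last two problems that holds for every $\eta>0$.

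After the background, we state the covering theorem and apply it to scoring functions. We then give the construction, evaluate its limits, and discuss related work and open problems.

## Background

A *request* is a vector $x\in\{-1,1\}^n$ of truth values for attributes $\mathtt{a}_1,\dots,\mathtt{a}_n$, and $\mu$ is the uniform distribution on requests. A *rule* has head `accept` and a consistent body of literals $\mathtt{a}_i$ or $\mathtt{not}\ \mathtt{a}_i$. We identify a rule $R$ with the set of requests satisfying its body, which is called a *cube*. Its *support* is the set of attributes that it mentions, and its *width* $|R|$ is their number. Thus $\mu(R)=2^{-|R|}$.

A *policy* $H$ is a finite multiset of rules, or equivalently a DNF formula, and $|H|$ denotes its number of rules. We write

$$\mu(H)=\mu\Big(\bigcup_{R\in H}R\Big),\qquad \mathrm{vol}(H)=\sum_{R\in H}\mu(R).$$

Hence $\mu(H)\le \mathrm{vol}(H)\le |H|\,\mu(H)$. We call $H$ a *cover* of a policy $F$ if it permits every request that $F$ permits.

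A *log* is a finite set of examples. Each is a request, marked as accepted or rejected, with a penalty in $(0,\infty]$. The total penalty of the examples that $H$ decides wrongly is $\mathcal S_{pen}(H)$. A log, together with the hypothesis space of all rules, is a propositional learning task in the sense of Law et al. (2020), with the requests as contexts.

### Probabilistic Tools

Shannon entropy, in nats, is written $\mathrm{Ent}$. The binary entropy function satisfies $h(x)\le x\ln(e/x)\le 2\sqrt x$. A random sign with mean $\beta$ has entropy $\ln 2-\psi(\beta)$, where

$$\beta^2/2\le\psi(\beta)\le\beta^2 .$$

For $0<\varepsilon<1$, a *noisy copy* of $x$ is obtained by flipping each attribute independently with probability $\varepsilon/2$. Let $\mathsf T\phi(x)$ be the mean of $\phi$ over noisy copies of $x$. We use the reverse hypercontractive inequality (Borell 1982; Mossel et al. 2006): if $\phi\ge0$, $q<p<1$ and $(1-\varepsilon)^2\le(1-p)/(1-q)$, then $\|\mathsf T\phi\|_q\ge\|\phi\|_p$, where $\|\phi\|_p=(\mathbb E_\mu\phi^p)^{1/p}$.

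Suppose that $0\le\phi\le1$ and $\mathbb E_\mu\phi>0$. Taking $p=\varepsilon$ and $q=-\varepsilon$ gives $\mathbb E_\mu(\mathsf T\phi)^{-\varepsilon}\le1/\mathbb E_\mu\phi^\varepsilon\le1/\mathbb E_\mu\phi$. By Markov's inequality, for every $K\ge1$,

$$\mu\{x:\mathsf T\phi(x)<1/K\}\le K^{-\varepsilon}/\mathbb E_\mu\phi. \tag{1}$$

## Scoring Functions

This section defines the objective that we would like to optimise and its decomposable substitute.

**Definition 1.** *For weights $\lambda,\alpha>0$, let*

$$\mathcal S_{perm}(H)=\lambda\,\mu(H)+\alpha|H|,\qquad \mathcal S_{vol}(H)=\sum_{R\in H}\big(\lambda\,\mu(R)+\alpha\big).$$

The function $\mathcal S_{vol}$ is decomposable, so FastLAS can minimise $\mathcal S_{vol}+\mathcal S_{pen}$.

**Example 1.** Let $F$ permit a request when each of $t$ disjoint pairs of attributes has a true member. Written with positive literals, $F$ has $2^t$ rules. Then $\mu(F)=(3/4)^t$ but $\mathrm{vol}(F)=1$, so $\mathcal S_{vol}$ charges $F$ as if it permitted everything. Listing the $3^t$ permitted patterns as separate rules removes the overlap.

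Theorem 1 shows that most of the overlap can always be removed at polynomial cost.

**Theorem 1.** *For every $\eta\in(0,1]$ there are constants $s_0$ and $C\le\exp\exp O(\eta^{-6})$ with the following property. For all $n$ and all $s\ge s_0$, every policy $F$ with at most $s$ rules has a cover $H$ such that*

$$|H|\le s^C\qquad\text{and}\qquad \mathrm{vol}(H)\le s^\eta\mu(F).$$

The proof is given in the next section. A learner does not need to carry out the construction, because the existence of $H$ already constrains every optimal solution.

**Theorem 2.** *Let $\eta$, $s_0$ and $C$ be as in Theorem 1. Let $\hat H$ minimise $\mathcal S_{vol}+\mathcal S_{pen}$ on a log with $d$ rejected requests. For every $s\ge s_0$ and every policy $F$ with at most $s$ rules,*

$$\mathcal S_{perm}(\hat H)+\mathcal S_{pen}(\hat H)\le \lambda s^\eta\mu(F)+\alpha(dn+1)s^C+\mathcal S_{pen}(F).$$

*Proof.* Take the cover of $F$ from Theorem 1. From each of its cubes, delete the rejected requests of the log that $F$ does not permit. A cube with one point deleted is a disjoint union of at most $n$ cubes. The result is therefore a policy $H$ with $|H|\le(dn+1)s^C$ and $\mathrm{vol}(H)\le s^\eta\mu(F)$. It decides correctly every example that $F$ does, so $(\mathcal S_{vol}+\mathcal S_{pen})(H)$ is at most the right-hand side. The claim follows from the optimality of $\hat H$ and from $\mathcal S_{perm}\le\mathcal S_{vol}$. ∎

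For instance, suppose that all penalties are infinite and some $s$-rule policy $F$ with $\mu(F)\le v$ explains the log. Take $\lambda=1$ and $\alpha=v/((dn+1)s^C)$. Then $\hat H$ explains the log, $\mu(\hat H)\le2s^\eta v$, and $|\hat H|\le2(dn+1)s^{C+\eta}$. The last bound does not depend on the number of accepted requests, so on a long enough log it excludes memorising them.

## Construction

The construction has four phases: (1) *narrowing*; (2) *generalisation*; (3) *enlargement*; and (4) *iteration*. Narrowing reduces the problem to rules of logarithmic width. Generalisation finds sets of small total volume, each depending on few attributes, such that a typical rule has a small but significant share in one of them. Enlargement turns this share into almost the whole rule. Iteration repeats the process on what remains, for a constant number of rounds. A final solving step gives the counting algorithm.

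Throughout this section, $\delta\in(0,1/10]$ is fixed, $s$ is sufficiently large in terms of $\delta$, and

$$\ell=\ln s,\qquad w=3\ell/\delta .$$

### Narrowing

**Proposition 1.** *From a policy $F$ with at most $s$ rules one can compute, in deterministic polynomial time, at most $s2^w$ pairs $(P,F_P)$ such that:*

1. *$P$ is a cube, and $F_P$ has at most $s$ rules, each of width at most $w$ and mentioning no attribute of $P$;*
2. *$F$ permits $x$ if and only if, for some pair, $x\in P$ and $F_P$ permits $x$;*
3. *$\sum\mu(P)\mu(F_P)\le s^{2\delta}\mu(F)$.*

*Proof.* Call two rules *adjacent* if each has at most $3\ell$ literals that the other lacks. Non-adjacent rules satisfy $\mu(R\cap R')\le2^{-3\ell}\mu(F)\le\mu(F)/s^2$.

We partition the rules into clusters in stages. A stage starts with the adjacency graph on the unclustered rules. Choose a rule $R_0$ of the current graph, and let $B_r$ be the ball of radius $r$ around it. Since there are at most $s$ rules, some $r\le1/\delta$ has $|B_{r+1}|\le s^\delta|B_r|$. Make $B_r$ a cluster with centre $R_0$, delete $B_{r+1}$ from the graph, and repeat until the graph is empty.

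Each stage clusters at least a fraction $s^{-\delta}$ of the remaining rules, so there are at most $\lceil s^\delta\ell\rceil$ stages. Rules in different clusters of one stage are non-adjacent. By Bonferroni's inequality, the clusters $B$ of one stage satisfy

$$\sum_B\mu(B)\le\mu(F)+\binom s2\frac{\mu(F)}{s^2}\le\frac32\mu(F).$$

The sum over all clusters is therefore at most $s^{2\delta}\mu(F)$.

Consider a cluster with centre $R_0$. For each cube $P$ that has the same support as $R_0$ and meets the cluster, let $F_P$ consist of the cluster's rules that meet $P$, with the attributes of $P$ removed. A rule of the cluster lacks at most $w$ literals of $R_0$, so it meets at most $2^w$ such cubes. It also has at most $w$ literals outside $R_0$, which bounds the widths. The pairs partition the requests permitted by the cluster, so all three properties hold. ∎

### Generalisation

Suppose that we choose a rule at random and then a request near it. Proposition 2 shows that the density of this request can be recovered, up to a modest factor, from a few of its attributes. The choice of attributes is made by a label $U$ that is almost determined by the support of the rule.

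**Proposition 2.** *Let $\Gamma$ be a random set of at most $W$ attributes, taking at most $N$ values. Let $Y$ be a random request that is uniform outside $\Gamma$ when conditioned on $\Gamma$ and $Y_\Gamma$, and let $p(y)=2^n\Pr[Y=y]$. For $0<\gamma\le1/2$ and an integer $k\ge1$, put*

$$D=8\gamma\ln N+18Wk^{-\gamma/2}.$$

*Then there is a function $U$ of $(\Gamma,Y)$ with the following properties. Each value $u$ has a set $\Delta_u$, which is a union of $k$ values of $\Gamma$, and a function $g_u\ge0$ depending only on the attributes in $\Delta_u$, such that*

$$\sum_u\mathbb E_\mu g_u=1,\qquad \mathrm{Ent}(U\mid\Gamma)\le D,\qquad \mathbb E\max\Big\{0,\ln\frac{p(Y)}{g_U(Y)}\Big\}\le D+1.$$

*Proof.* **Choice of $U$.** Among the finitely many partitions of the range of $(\Gamma,Y)$, let $U$ minimise

$$\Phi(U)=\mathrm{Ent}(U\mid Y)+\mathrm{Ent}(U\mid\Gamma)-\gamma\,\mathrm{Ent}(U).$$

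The trivial partition has $\Phi=0$, and $\mathrm{Ent}(U)\le\ln N+\mathrm{Ent}(U\mid\Gamma)$. Hence

$$\mathrm{Ent}(U\mid Y)+\mathrm{Ent}(U\mid\Gamma)\le2\gamma\ln N. \tag{2}$$

**Choice of $\Delta_u$.** In this step, all probabilities and entropies are conditioned on $U=u$. Splitting the class $u$ cannot decrease $\Phi$. By the chain rule, the indicator $I$ of any event determined by $(\Gamma,Y)$ therefore satisfies

$$\mathrm{Ent}(I\mid Y)+\mathrm{Ent}(I\mid\Gamma)\ge\gamma\,\mathrm{Ent}(I). \tag{3}$$

For an attribute $i$, let $q_i=\Pr[i\in\Gamma]$ and $m_i=\Pr[i\in\Gamma\mid Y]$. We claim that

$$\mathbb E\,m_i^2\le9q_i^{1+\gamma/2}. \tag{4}$$

Assume that $q_i>0$, and put $\theta=q_i^{\gamma/2}$. Let $I$ indicate that $i\in\Gamma$ and $m_i\ge\theta$, and let $r=\mathbb E I=\mathbb E[m_i\mathbf 1_{m_i\ge\theta}]\le q_i$. If $r>0$, then

$$\begin{aligned}
\mathrm{Ent}(I\mid Y)&=\mathbb E[h(m_i)\mathbf 1_{m_i\ge\theta}]\le r\ln(e/\theta),\\
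\mathrm{Ent}(I\mid\Gamma)&\le \mathrm{Ent}(I\mid\mathbf 1_{i\in\Gamma})=q_i\,h(r/q_i)\le r\ln(eq_i/r),\\
\mathrm{Ent}(I)&\ge r\ln(1/r)\ge r\ln(1/q_i).
\end{aligned}$$

Substituting in (3) gives $r\le e^2q_i^{1+\gamma/2}$, which also holds when $r=0$. As $\mathbb E\,m_i^2\le\theta q_i+r$, this proves (4).

A union of $k$ independent copies of $\Gamma$ misses $i$ with probability at most $e^{-kq_i}$. Moreover, $q^{\gamma/2}e^{-kq}\le k^{-\gamma/2}$ for all $q\ge0$, and $\sum_iq_i\le W$. By (4), some such union $\Delta_u$ satisfies

$$\sum_{i\notin\Delta_u}\mathbb E\,m_i^2\le9Wk^{-\gamma/2}. \tag{5}$$

**Choice of $g_u$.** We now drop the conditioning, so that $m_i=\Pr[i\in\Gamma\mid Y,U]$. Let $p_u(y)=2^n\Pr[U=u,Y=y]$, and let $g_u$ be the average of $p_u$ over the attributes outside $\Delta_u$. Then $\sum_u\mathbb E_\mu g_u=1$.

For $i\notin\Delta_U$, let $Z_i$ record $U$, the values of $Y$ on $\Delta_U$, and the values $Y_j$ for $j<i$. Put $\beta_i=\mathbb E[Y_i\mid Z_i]$. The chain rule gives

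$$\mathbb E\ln\frac{p(Y)}{g_U(Y)}=\mathrm{Ent}(U\mid Y)+\mathbb E\ln\frac{p_U(Y)}{g_U(Y)}=\mathrm{Ent}(U\mid Y)+\mathbb E\sum_{i\notin\Delta_U}\psi(\beta_i). \tag{6}$$

Let $b_i=\mathbf 1_{i\notin\Gamma}\,\mathbb E[Y_i\mid Z_i,\Gamma,Y_\Gamma]$. Separating the cases $i\in\Gamma$ and $i\notin\Gamma$, we have

$$|\beta_i|\le\mathbb E[m_i\mid Z_i]+\big|\mathbb E[b_i\mid Z_i]\big|.$$

By Jensen's inequality,

$$\mathbb E\sum_{i\notin\Delta_U}\psi(\beta_i)\le2\,\mathbb E\sum_{i\notin\Delta_U}(m_i^2+b_i^2). \tag{7}$$

To bound the terms $b_i^2$, condition on $(U,\Gamma,Y_\Gamma)$ and apply the chain rule to the attributes outside $\Gamma$. Take those in $\Delta_U$ first and the others in increasing order. For $i\notin\Gamma\cup\Delta_U$, the conditional mean of $Y_i$ in this order is $b_i$. The attributes outside $\Gamma$ are uniform given $(\Gamma,Y_\Gamma)$, so

$$\mathbb E\sum_{i\notin\Delta_U}\frac{b_i^2}2\le\mathrm{Ent}(Y\mid\Gamma,Y_\Gamma)-\mathrm{Ent}(Y\mid U,\Gamma,Y_\Gamma)\le\mathrm{Ent}(U\mid\Gamma).$$

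Together with (2), (5) and (7), this bounds (6) by

$$\mathrm{Ent}(U\mid Y)+18Wk^{-\gamma/2}+4\,\mathrm{Ent}(U\mid\Gamma)\le D.$$

Finally, the negative part of $\ln(p/g_U)$ is at most $g_U/p\le g_U/p_U$. The mean of $g_U(Y)/p_U(Y)$ is at most $\sum_u\mathbb E_\mu g_u=1$. The positive part therefore has mean at most $D+1$. ∎

### Enlargement

For the rest of the construction, $F$ has at most $s$ rules, each of width at most $w$.

**Definition 2.** *A cube has* rank *at most $j$ if its support is a union of at most $j$ supports of rules of $F$. The set of these cubes is denoted $\mathcal R_j$.*

Note that $|\mathcal R_j|\le(s+1)^j2^{jw}$, which is polynomial in $s$ for fixed $j$.

**Proposition 3.** *Let $A$ be a non-empty multiset of cubes from $\mathcal R_j$ that is covered by $F$ and has at most $N$ distinct supports. Let $\gamma$, $k$ and $D$ be as in Proposition 2, with $W=jw$. Let $0<\varepsilon\le1/10$, $K\ge1$ and $L\ge e^{10(D+1)}$. Then there are a multiset $G$ of cubes from $\mathcal R_{jk}$ and a part $A'$ of $A$ such that:*

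1. *$\mathrm{vol}(A')\ge\mathrm{vol}(A)/2$;*
2. *$\mathrm{vol}(G)\le10KL\,e^{wh(5\varepsilon)}\mu(F)$;*
3. *the cubes of $A'$ can be partitioned into pieces from $\mathcal R_{j(k+1)}$, with at most $NL$ distinct supports altogether, so that the pieces not contained in a cube of $G$ have total volume at most $5LK^{-\varepsilon}\mathrm{vol}(A')$.*

*Proof.* Let $F^+$ be the set of requests within Hamming distance $5\varepsilon w$ of a request permitted by $F$. For $y\in F^+$, choose a nearest permitted request $x$. Every attribute on which $x$ and $y$ differ belongs to the first rule of $F$ that contains $x$, since otherwise a nearer permitted request would exist. So $y$ is determined by $x$ and a set of at most $5\varepsilon w$ literals of that rule. The standard bound on binomial sums gives

$$\mu(F^+)\le e^{wh(5\varepsilon)}\mu(F). \tag{8}$$

Choose $Q\in A$ with probability $\mu(Q)/\mathrm{vol}(A)$, and choose $X$ uniformly in $Q$. Let $Y$ be a noisy copy of $X$, and let $\Gamma$ be the support of $Q$. Proposition 2 applies to $(\Gamma,Y)$. Define

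$$G_u=\Big\{y:g_u(y)\ge\frac1{10L\mu(F^+)}\Big\},\qquad \mathcal U_\Gamma=\{u:\Pr[U=u\mid\Gamma]\ge1/L\}.$$

Then $\sum_u\mu(G_u)\le10L\mu(F^+)$ and $|\mathcal U_\Gamma|\le L$.

Each of the following events has probability at most $1/10$.

- $Y\notin F^+$. The request $X$ satisfies a rule of $F$, and the noise falsifies at most $\varepsilon w/2$ of its literals on average. Markov's inequality applies.
- $Y\in F^+$ and $p(Y)<1/(10\mu(F^+))$. This follows by summing $p$ over that set.
- $p(Y)>Lg_U(Y)$. This follows from Proposition 2 and Markov's inequality.
- $U\notin\mathcal U_\Gamma$. This follows from Markov's inequality, since $-\ln\Pr[U\mid\Gamma]$ has mean at most $D$.

Outside these events, $Y\in\bigcup_{u\in\mathcal U_\Gamma}G_u$. Let $A'$ consist of the cubes $Q$ for which this membership has conditional probability at least $1/5$. Its unconditional probability is at least $3/5$, so $Q\in A'$ with probability at least $1/2$. This proves (1) of the proposition. For each $Q\in A'$, fix $u(Q)\in\mathcal U_\Gamma$ such that

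$$\Pr[Y\in G_{u(Q)}\mid Q]\ge\frac1{5L}.$$

Enlarge each $G_u$ to $G_u^+=\{x:\mathsf T\mathbf 1_{G_u}(x)\ge1/K\}$. This set depends only on $\Delta_u$, and $\mu(G_u^+)\le K\mu(G_u)$. Split it into disjoint cubes with support $\Delta_u$, and let $G$ collect these cubes over all $u$. The bound on $\mathrm{vol}(G)$ follows from (8).

Now fix $Q\in A'$ with support $\Gamma$, and write $u=u(Q)$. For an assignment $z$ to the attributes outside $\Gamma$, let $\phi(z)$ be the probability that $z$, together with a noisy copy of the values fixed by $Q$, lies in $G_u$. Then $\mathbb E_\mu\phi\ge1/(5L)$. For $x\in Q$, the value $\mathsf T\mathbf 1_{G_u}(x)$ equals $\mathsf T\phi$ evaluated at the part of $x$ outside $\Gamma$. Inequality (1) of the Background section therefore gives

$$\mu(Q\setminus G_u^+)\le5LK^{-\varepsilon}\mu(Q).$$

Partition $Q$ into cubes with support $\Gamma\cup\Delta_u$. Each piece is either disjoint from $G_u^+$ or contained in a cube of $G$. There are at most $NL$ pairs $(\Gamma,u)$, which completes the proof. ∎

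### Iteration

**Proposition 4.** *There is a constant $J\le\exp\exp O(\delta^{-6})$, depending only on $\delta$, and a set $H\subseteq\mathcal R_J$ with $\mathrm{vol}(H)\le s^{4\delta}\mu(F)$, such that each rule of $F$ has a partition into cubes from $\mathcal R_J$ that are each contained in a cube of $H$.*

*Proof.* Set

$$\varepsilon=\delta^4/180,\quad\kappa=\varepsilon\delta,\quad\gamma=\kappa/800,\quad K=s^\delta,\quad L=s^{\kappa/3},\quad t^*=\lceil2/\kappa\rceil.$$

As $h(x)\le2\sqrt x$, we have $e^{wh(5\varepsilon)}\le s^\delta$. Define the constants

$$j_0=1,\qquad k_t=\big\lceil(54j_t/(\delta\gamma))^{2/\gamma}\big\rceil,\qquad j_{t+1}=j_t(k_t+1),\qquad J=j_{t^*}.$$

Since $\ln j_{t+1}=O(1/\gamma)\,(\ln j_t+\ln(1/\gamma))$ and $t^*=O(\delta^{-5})$, the bound on $J$ holds.

Start with $H=\emptyset$ and $A_0=F$. We keep each rule of $F$ partitioned into cubes that are either contained in a cube of $H$ or listed in a multiset $A_t$. For $t\le t^*$, the multiset $A_t$ has the following properties:

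- its cubes have rank at most $j_t$;
- it has at most $s^{1+t\kappa/2}\le s^3$ distinct supports;
- $\mathrm{vol}(A_t)\le s^{1-t\kappa/2}\mu(F)$.

In round $t<t^*$, take $k=k_t$. Then $D\le24\gamma\ell+\gamma\ell$, so $L\ge e^{10(D+1)}$ for large $s$. Apply Proposition 3 to $A_t$, then to the cubes outside $A'$, and so on, for $\lceil\log_2s\rceil$ passes or until no cube is left. Add the multiset $G$ from each pass to $H$. The cubes that were never processed have total volume at most $\mathrm{vol}(A_t)/s\le\mu(F)$, and we add them to $H$ too.

Let $A_{t+1}$ consist of the pieces left outside $G$ in these passes. For large $s$,

$$\mathrm{vol}(A_{t+1})\le5s^{\kappa/3-\kappa}\,\mathrm{vol}(A_t)\le s^{-\kappa/2}\,\mathrm{vol}(A_t).$$

The number of supports grows by a factor of at most $\lceil\log_2s\rceil s^{\kappa/3}\le s^{\kappa/2}$. The three properties are thus preserved.

At the end, add $A_{t^*}$ to $H$; its volume is at most $\mu(F)$. Remove repeated cubes. For large $s$,

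$$\mathrm{vol}(H)\le\Big(t^*\big(10\lceil\log_2s\rceil s^{3\delta}+1\big)+1\Big)\mu(F)\le s^{4\delta}\mu(F).\qquad∎$$

*Proof of Theorem 1.* Take $\delta=\eta/10$ and apply Proposition 1. Apply Proposition 4 to each $F_P$, and intersect the resulting cubes with $P$. This gives a cover of $F$ with total volume at most $s^{4\delta}s^{2\delta}\mu(F)\le s^\eta\mu(F)$. Its size is at most $s2^w(s+1)^J2^{Jw}=s^{O(J/\delta)}$. ∎

### Solving

The proof of Proposition 2 optimises over partitions of an exponentially large set, so it is not an efficient algorithm. However, $\mathcal R_J$ is explicit and has polynomial size. It plays the role that an OPT-sufficient subset plays in FastLAS: once it is known to contain a good solution, the search can be passed to a solver.

**Theorem 3.** *For every fixed $\eta\in(0,1]$, there is a deterministic polynomial-time algorithm that, given a DNF formula $F$ with $s\ge1$ terms, outputs a number $v$ with*

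$$\mu(F)\le v\le s^\eta\mu(F).$$

*Proof.* Take $\delta=\eta/10$. If $s$ is below the constant required in this section, use inclusion–exclusion. Otherwise, by Proposition 1, it suffices to approximate $\mu(F)$ from above within a factor $s^{4\delta}$ when all rules have width at most $w$.

Consider the linear program with non-negative variables $c_R$ for $R\in\mathcal R_J$, and $e_{B,Q}$ for $B\in F$ and $Q\in\mathcal R_{2J}$. It minimises $\sum_Rc_R\,\mu(R)$ subject to the identities

$$\mathbf 1_B\cdot\Big(\sum_Rc_R\mathbf 1_R-1\Big)=\sum_Qe_{B,Q}\mathbf 1_Q\qquad(B\in F).$$

Every cube occurring here has width at most $2Jw$, so its indicator is a multilinear polynomial with at most $2^{2Jw}$ monomials. Equating coefficients gives a program of polynomial size, which can be solved in polynomial time (Khachiyan 1979).

A feasible solution has $\sum_Rc_R\mathbf 1_R\ge1$ on every rule of $F$, so its value is at least $\mu(F)$.

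Conversely, take $H$ from Proposition 4, and set $c_R=1$ for $R\in H$ and $c_R=0$ otherwise. Each $B\in F$ is partitioned into cubes $Q\in\mathcal R_J$, each contained in some $R_Q\in H$. The left-hand side of the identity for $B$ then equals

$$\sum_Q\ \sum_{R\in H\setminus\{R_Q\}}\mathbf 1_{Q\cap R}.$$

Every non-empty $Q\cap R$ lies in $\mathcal R_{2J}$. So $c$ extends to a feasible solution of value at most $s^{4\delta}\mu(F)$. ∎

## Evaluation

This section addresses two questions by proof. The first is whether the loss in Theorems 1 and 2 is necessary. The second is what happens when requests are not uniformly distributed.

### Lower bounds

**Theorem 4.** *Let $C\ge2$ and $c=1/(100\ln C)$. For infinitely many $s$, both of the following hold.*

*(a) There is a non-empty policy $F$ with at most $s$ rules such that every cover $H$ of $F$ with $|H|\le s^C$ has $\mathrm{vol}(H)\ge s^c\mu(F)$.*

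*(b) There are a policy $F$ with at most $s$ rules and $\mu(F)\le s^{-c}$, and a log of $s^{O(C)}$ accepted requests with infinite penalties, all permitted by $F$, with the following property. For every positive function $\sigma$, each solution that minimises $\sum_{R\in H}\sigma(|R|)$ has more than $s^C$ rules or has $\mu(H)>1/2$.*

*Proof.* Let $M=2^b$ be the least power of two with $M\ge512C^2$. Then $(2M)^{8C/M}\le1.1$ and $2M\le C^{13}$. For large $k$, put

$$s=(2M)^k,\qquad S=s^C,\qquad W=4\log_2S.$$

These choices give $2^{2W/M}\le1.1^k$ and $s^c\le e^{0.13k}$.

A *block* consists of $M$ groups of $b$ attributes, and a group is *full* if all of its attributes are true. Let $F_0$ permit a request when each of $k$ disjoint blocks has a full group. It has $M^k$ rules, and

$$\mu(F_0)=\big(1-(1-1/M)^M\big)^k\le0.7^k.$$

Let $\nu$ be uniform on the requests that have exactly one full group in each block. We claim that every cube satisfies

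$$\nu(R)\le2^{2|R|/M}\mu(R). \tag{9}$$

Since $\nu$ is a product over blocks, it is enough to consider one block. Let $i$ range over the groups that $R$ mentions, and let $p_i$ be the probability that group $i$ is full under $\mu$ conditioned on $R$. Summing over the position of the full group gives

$$\nu(R)\le\mu(R)(1-1/M)^{-|R|}\Big[\prod_i(1-p_i)+\sum_ip_i\prod_{i'\ne i}(1-p_{i'})\Big].$$

The bracket is the probability that at most one of several independent events occurs, so it is at most 1. Also $(1-1/M)^{-1}\le2^{2/M}$, which proves (9). In particular, the right-hand side of (9) is at most $1.1^k\mu(R)$ when $|R|\le W$, and is always at most $2^{-|R|/2}$.

(a) Let $H$ cover $F_0$ with at most $S$ cubes. Those wider than $W$ have total $\nu$-measure at most $S\cdot S^{-2}\le1/2$. Hence $1.1^k\,\mathrm{vol}(H)\ge1/2$, and

$$\mathrm{vol}(H)/\mu(F_0)\ge0.77^{-k}/2\ge s^c$$

for large $k$.

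(b) Let $F$ be the union of $t=\lfloor1.25^k\rfloor$ copies of $F_0$ on disjoint attributes. It has at most $s$ rules and $n\le s$ attributes, and $\mu(F)\le0.875^k\le s^{-c}$.

Draw $x$ uniformly, choose a copy at random, and obtain $x'$ by redrawing that copy from $\nu$. Then $F$ permits $x'$. There are at most $(3^n+1)^S$ sets of at most $S$ rules. By a union bound, there is a log of $O(nS)$ samples of $x'$ such that every such set explaining the log permits $x'$ with probability at least $3/4$.

Suppose that $H$ explains this log, $|H|\le S$ and $\mu(H)\le1/2$. With probability at least $1/4$, $H$ permits $x'$ but not $x$. In that case, $x'$ lies in a cube of $H$ that mentions the chosen copy. A cube $R$ mentions at most $|R|$ copies, so (9) gives

$$\frac t4\le\sum_{R\in H}|R|\,2^{2|R|/M}\mu(R)\le W\cdot1.1^k\,\mathrm{vol}(H)+1.$$

Here each cube wider than $W$ contributes at most $|R|2^{-|R|/2}\le2^{-|R|/4}\le1/S$. Since $W=O(k)$ for fixed $C$, it follows that $\mathrm{vol}(H)>1$ for large $k$.

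Let $j\in\{0,\dots,n\}$ minimise $2^j\sigma(j)$. The score of $H$ is at least $2^j\sigma(j)\,\mathrm{vol}(H)>2^j\sigma(j)$. A partition of all requests into $2^j$ cubes of width $j$ also explains the log, and has score $2^j\sigma(j)$. So $H$ is not optimal. ∎

Part (a) shows that the exponent in Theorem 1 must be at least $2^{\Omega(1/\eta)}$ as $\eta\to0$. Part (b) shows that the loss persists for every positive rule score that depends only on how many requests the rule permits, even if it is tuned to the instance. It does not cover scores that also depend on the examples that a rule covers.

### Other distributions

Theorem 1 gives one-sided bounds for distributions that resemble $\mu$ on cubes. A distribution $\nu$ is *$\beta$-biased* if every non-empty product of attributes has mean at most $\beta$ in absolute value.

**Corollary 1.** *Let $\eta$, $s_0$ and $C$ be as in Theorem 1, and let $s\ge s_0$. Every $\beta$-biased distribution $\nu$ and every DNF formula $F$ with at most $s$ terms satisfy*

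$$\nu(F)\le s^\eta\mu(F)+\beta s^C.$$

*Consequently, for fixed $\eta$ and large $s$, one can compute in time polynomial in $n$ and $s$ a set that contains a satisfying assignment of every CNF formula with at most $s$ clauses that rejects at most a fraction $s^{-\eta}$ of assignments.*

*Proof.* The absolute values of the coefficients of $\mathbf 1_R$ sum to 1, so $\nu(R)\le\mu(R)+\beta$ for every cube. Summing over the cover from Theorem 1 gives the inequality.

For the second claim, apply the inequality with $\eta/2$ to the negation $F$ of the CNF formula, taking $\beta=s^{-C}/2$ for the corresponding $C$. Then $\nu(F)\le s^{-\eta/2}+1/2<1$. The support of a $\beta$-biased distribution can be constructed in time polynomial in $n/\beta$ (Naor and Naor 1993). ∎

Universal $F_1$ is usually computed over a listed population of users. Example 2 shows that Theorem 1 does not extend to arbitrary populations.

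**Example 2.** Let $F$ have the $s$ rules $\mathtt{accept}\ \texttt{:-}\ \mathtt{a}_{2i-1},\mathtt{a}_{2i}$ over $2s$ attributes. Fix a rule budget $S$, and put $t=\lceil\log_{3/2}(2S)\rceil$. Under $\pi'$, each pair is independently true–true with probability $1/(2t)$, and is otherwise uniform on its three other values. Let $\pi$ give weight $\zeta$ to $\pi'$ and spread the rest uniformly over the requests that $F$ rejects. For small enough $\zeta$, any cube containing a rejected request has $\pi$-measure at least $s\,\pi(F)$.

Now consider a cover of $F$ by $S$ cubes that contain no rejected request. Let $\nu_i$ be uniform on the requests whose only true–true pair is pair $i$. A cube of the cover that meets the support of $\nu_i$ must fix pair $i$, and no other pair, to true–true. Such cubes that mention more than $t$ other pairs have total $\nu_i$-measure at most $S(2/3)^t\le1/2$. Each of the rest has $\pi'(R)\ge\nu_i(R)/(4t)$. Summing over $i$, the $\pi$-measures of the cubes add up to at least $\zeta s/(8t)\ge\pi(F)\,s/(8t)$. So every cover by $S$ cubes loses a factor $\Omega(s/\log S)$.

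## Related Work

FastLAS (Law et al. 2020) finds optimal solutions for a given decomposable scoring function. It does not address how closely such a function can follow a non-decomposable objective. Dash, Günlük, and Wei (2018) use a similar substitute, the Hamming loss, which charges a false positive once per rule. Lawless et al. (2023) show that it can be arbitrarily worse than the 0–1 loss on unrestricted data. Oberst et al. (2020) learn rule sets of small volume. Theorem 2 differs in giving a worst-case guarantee, obtained by counting over all requests and allowing more rules.

Covering a union by sets with little overlap is a classical problem in analysis. Córdoba and Fefferman (1975) treat boxes, with constants that depend on the dimension. On the Boolean cube, the closest results are the expectation-threshold theorems (Frankston et al. 2021; Park and Pham 2024). They produce covers whose total volume is small after the probability of every literal has been scaled down. That scaling costs a factor exponential in the width, which at logarithmic width is at least a fixed power of $s$. DNF sparsification (Gopalan, Meka, and Reingold 2013; Lovett, Wu, and Zhang 2021) controls the number of terms and the additive error, whereas Theorem 1 controls overlap.

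DNF counting has a randomised polynomial-time approximation scheme (Karp, Luby, and Madras 1989). The deterministic algorithms that we know for general formulas take superpolynomial time (Luby and Veličković 1996; Gopalan, Meka, and Reingold 2013). The latter achieves additive error $1/\mathrm{polylog}\,n$ in time $n^{\tilde O(\log\log n)}$ on formulas of polynomial size. Theorem 3 has a coarser error, but the error is relative and the time is polynomial. Similarly, the general bounds for fooling DNF formulas use superpolynomially small bias (Bazzi 2009; De et al. 2010). Servedio and Tan (2017) find satisfying assignments of dense CNF formulas in almost polynomial time, under a weaker density assumption than that of Corollary 1.

Several ingredients of our proofs come from earlier work:

- Proposition 1 uses low-diameter graph decomposition (Linial and Saks 1993).
- The variable $U$ is a form of approximate common information (Gács and Körner 1973; Prabhakaran and Prabhakaran 2014). The step from (3) to (4) is in the spirit of Nair's (2014) description of hypercontractivity.
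- The distribution of $X$ in Proposition 3 is that of the Karp–Luby sampler, and (8) is a minimal-fragment argument like that of Park and Pham.
- Enlarging sets by reverse hypercontractivity follows Liu, van Handel, and Verdú (2020).
- The linear program is of the Sherali–Adams (1990) type.
- The blocks in Theorem 4 are the tribes of Ben-Or and Linial (1985). Distributions that resemble $\mu$ on short cubes but change the value of a formula also underlie the counterexamples to the generalised Linial–Nisan conjecture (Aaronson 2011; Alekseev et al. 2025).

## Conclusion and Future Work

For propositional rules over Boolean attributes, with all requests counted equally, the price of replacing a union by a sum can be made any small power of the number of rules. Polynomially many rules suffice for each power, and no single polynomial suffices for all of them. The covering theorem behind this statement also gives a deterministic approximation algorithm for DNF counting.

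The main gap is quantitative. The exponent $C$ lies between $2^{\Omega(1/\eta)}$ and $\exp\exp O(\eta^{-6})$, and we have not determined its growth. It also remains open which non-uniform populations admit a similar theorem, whether one holds for first-order rules, and how much can be gained from rule scores that depend on coverage.
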